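\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb,amsfonts}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ass}[theo]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title[Equilibrium points with vintage capital]{A direct proof of the
equilibrium formulae for optimal investment with vintage capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Faggian's results on the stationary
solutions of the closed loop equation for linear--convex boundary control
problems with positive discount. For optimal investment with vintage capital,
with nonnegative and sufficiently regular productivity, concave $C^{1,1}$
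revenue and coercive linear--quadratic cost, there is exactly one such
equilibrium point, and it is computed from one scalar equation. We also recover
existence and uniqueness for the abstract problem under a smallness condition.
Earlier proofs pass through the theory of the Hamilton--Jacobi--Bellman equation
and the Maximum Principle. Here these are replaced by one convexity inequality on
a time interval $[0,t]$. The limit $t\to+\infty$ shows that the computed points
are equilibria, and the limit $t\to0$ shows that there are no others.
\end{abstract}
\maketitle

\begin{small}
\noindent{\bf Subj-class:} Optimization and Control\\
{\bf MSC-class:} 49K27, 49J20, 91B62.
\end{small}

\section{Introduction}
This note is about the steady states of a control problem with linear state
equation
\begin{equation}\label{state}
y'(\tau)=Ay(\tau)+Bu(\tau),\quad \tau\ge0,\qquad y(0)=z,
\end{equation}
and with cost
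\begin{equation}\label{cost}
J(z,u)=\int_0^{+\infty}e^{-\lambda\tau}
\big[g_0(y(\tau))+h_0(u(\tau))\big]\,d\tau .
\end{equation}
Here $g_0$ and $h_0$ are convex, $\lambda>0$, and $A$ generates a semigroup on a
Hilbert space large enough to accommodate boundary controls. Let
$\Psi(z)=\inf_uJ(z,u)$ and let $h_0^*$ be the convex conjugate of $h_0$.
Following Faggian \cite{Fa}, an \emph{equilibrium point} is a constant solution
of the closed loop equation. In other words, it is a point $x\in D(A)$ at which
$\Psi'(x)$ exists and
\begin{equation}\label{equil}
Ax+B(h_0^*)'(-B^*\Psi'(x))=0 .
\end{equation}

The main result of \cite{Fa}, Lemma 5.1 there, solves \eqref{equil} for optimal
investment with vintage capital, when the revenue is concave and the cost is
linear--quadratic. The difficulty is that $\Psi$ is unknown. One has to show
that the solutions of \eqref{equil} do not change if $\Psi'(x)$ is replaced by
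\[
\pi(x)=(\lambda-A^*)^{-1}g_0'(x).
\]
What remains is then a brief computation. In \cite{Fa}, and in the later and more
complete treatment by Faggian, Gozzi and Kort \cite{FGK}, the replacement is
based on:
\begin{itemize}
\item the regularity of $\Psi$ and the existence of optimal feedbacks, obtained
from the Hamilton--Jacobi--Bellman (HJB) equation;
\item the Maximum Principle with infinite horizon;
\item the identification of the co-state with the gradient of $\Psi$.
\end{itemize}

We justify the replacement, under Assumptions \ref{ass}, with none of these tools
(Theorem \ref{char}). We compare an arbitrary control with the constant control
$v$ that keeps the state at $x$. One inequality (Lemma \ref{lower}) shows that
$v$ is optimal at $x$, whichever of the two equations $x$ solves. So
$J(\cdot,v)$ touches $\Psi$ from above at $x$, and the gradient of $J(\cdot,v)$
at $x$ is $\pi(x)$. No coercivity estimate, existence theorem for optimal
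controls or global regularity of $\Psi$ is needed.

The results of \cite{Fa} follow. Corollary \ref{contr} gives existence and
uniqueness for the abstract problem, when $A$ is invertible and a smallness
condition holds. Corollary \ref{vint} gives them for the model of Section
\ref{example}, with no smallness condition. Theorem \ref{main} and Corollary
\ref{cases} give the explicit formulae, a few of which need the corrections
listed in Remark \ref{corrections}. We do not discuss stability.

\subsection{Bibliographical notes}
The economic model is due to Barucci and Gozzi \cite{BG1,BG2}, who worked with
linear revenue. For concave revenue see Feichtinger, Hartl, Kort and Veliov
\cite{FHKV}, and for a recent survey see \cite{FFFG}. The HJB theory mentioned
above is developed by Faggian and Gozzi \cite{FG}, by a limiting procedure from
the finite horizon case. The Maximum Principle and the identification of the
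co-state are in \cite{FaMP} and in \cite[Theorems 4.5 and 4.6]{FGK}.

The passage from $\Psi'(x)$ to $\pi(x)$ is Lemma 4.1 of \cite{Fa}. Both
directions are treated in \cite[Section 4.3]{FGK}, which is the work closest to
ours. That paper also obtains a unique equilibrium for vintage capital with
general convex costs, and its framework admits some nonpositive discount rates,
which we do not consider. Our contribution is therefore the proof of Theorem
\ref{char}, and not the statements. The contraction argument and the reduction to
a scalar equation are taken from \cite{Fa}, and the latter from \cite{FGK} in the
case of general costs.

The ingredients of that proof are classical. The limit $t\to+\infty$ is
Mangasarian's sufficiency argument \cite{M} for a constant trajectory; compare
\cite[Theorem 4.7 and Lemma 4.8]{FaMP}. The limit $t\to0$ is the usual derivation
of one half of the HJB equation \cite[Chapter III]{BC}, which convexity makes
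immediate and which we need at one point only. Finding the gradient of a convex
value function by touching it with a smooth function is the idea of Benveniste
and Scheinkman \cite{BS}. The lattice argument in Corollary \ref{vint}, needed
only for general costs, is that of Topkis \cite{T}.

\section{Preliminaries}\label{prel}
Let $V$ and $U$ be real Hilbert spaces. The state space is the dual $V'$, which
is not identified with $V$, and the control space is $U$. We write
$\la\cdot,\cdot\ra$ for the pairing of $V$ with $V'$, $(\cdot|\cdot)$ for the
scalar product of $U$, and $[f]$ for the Lipschitz constant of a map $f$. A
function is called differentiable at a point if it is finite nearby and
Fr\'echet differentiable there.

\begin{ass}\label{ass}\mbox{}
\begin{enumerate}
\item[1.] $A$ generates a strongly continuous semigroup on $V'$, with
$\|e^{\tau A}\|\le e^{\omega\tau}$ for some $\omega\in\R$, and $B\in L(U,V')$;
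\item[2.] $g_0:V'\to\R$ is convex and differentiable, with $[g_0']<+\infty$;
\item[3.] $h_0:U\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and
$h_0^*(a)=\sup_u\{(a|u)-h_0(u)\}$ is finite and of class $C^1$ on $U$;
\item[4.] $\lambda>\max\{\omega,0\}$;
\item[5.] either (a) $\lambda>2\omega$, or (b) $|g_0(x)|\le C(1+|x|)$ on $V'$.
\end{enumerate}
\end{ass}

These are implied by Assumptions 2.1 of \cite{Fa}. We denote by $e^{\tau A^*}$
the adjoint semigroup on $V$, and set
\[
\pi(x):=(\lambda-A^*)^{-1}g_0'(x)
=\int_0^{+\infty}e^{\tau(A^*-\lambda)}g_0'(x)\,d\tau,\qquad
\Phi(\zeta):=(h_0^*)'(-B^*\zeta),
\]
for $x\in V'$ and $\zeta\in V$. From convex duality we use only Fenchel's
relation \cite[Chapter I, \S5]{ET}:
\begin{equation}\label{fenchel}
(a|u)-h_0(u)\le h_0^*(a),\quad\text{with equality if and only if }
u=(h_0^*)'(a).
\end{equation}

Fix any $p\in[1,+\infty)$. The admissible controls are the $U$-valued functions
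on $[0,+\infty)$ that are in $L^p$ for the finite measure
$e^{-\lambda\tau}d\tau$. An element of $U$ is also regarded as a constant
control. Equation \eqref{state} is understood in mild form,
\[
y(\tau)=e^{\tau A}z+\int_0^\tau e^{(\tau-\sigma)A}Bu(\sigma)\,d\sigma .
\]
By Tonelli's theorem,
\[
\int_0^{+\infty}e^{-\lambda\tau}|y(\tau)|\,d\tau\le\frac1{\lambda-\omega}
\Big(|z|+\|B\|\int_0^{+\infty}e^{-\lambda\tau}|u(\tau)|\,d\tau\Big)<+\infty .
\]
Since $g_0$ lies above a continuous affine function and $h_0\ge-h_0^*(0)$, the
negative part of the integrand in \eqref{cost} is integrable. So $J(z,u)$ is well
defined in $\R\cup\{+\infty\}$, and it is the limit as $t\to+\infty$ of the same
integral over $[0,t]$, which we denote by $J_t(z,u)$.

Finally, $J$ is jointly convex, and so $\Psi$ is convex. Hence, if $\Psi$ is
differentiable at $x$,
\begin{equation}\label{tangent}
\Psi(z)\ge\Psi(x)+\la\Psi'(x),z-x\ra\qquad\text{for all }z\in V'.
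\end{equation}

\begin{rem}\label{extr}
A boundary control problem usually comes with a generator $A_0$ on a Hilbert
space $H$. One then takes $V=D(A_0^*)$, with $|f|_V^2=|f|_H^2+|A_0^*f|_H^2$, so
that $V\subset H\subset V'$. The semigroup $e^{\tau A^*}$ is the restriction of
$e^{\tau A_0^*}$ to $V$, and one has $D(A)=H$ and
$\la f,Ax\ra=(A_0^*f|x)_H$. This is the standard extrapolation of a semigroup
\cite[Section II.5]{EN}. A bounded operator on $H$ that commutes with $A_0^*$ has
no larger norm on $V$ than on $H$. Therefore
$\|e^{\tau A}\|\le\|e^{\tau A_0}\|_{L(H)}$. For the same reason, if $A_0^*$ has a
bounded inverse then so has $A$, and $\|A^{-1}\|\le\|(A_0^*)^{-1}\|_{L(H)}$.
\end{rem}

\section{The motivating example}\label{example}
A firm holds at time $\tau$ a stock $y(\tau,s)$ of capital of age
$s\in(0,\bar s)$, where $0<\bar s\le+\infty$. It invests $u_0(\tau)$ in new
capital and $u_1(\tau,s)$ in capital of age $s$, so that
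\[
\partial_\tau y+\partial_sy+\mu y=u_1,\qquad y(\tau,0)=u_0(\tau).
\]
The depreciation rate $\mu$ is positive; $\mu=0$ is also allowed if
$\bar s<+\infty$. The output $Q=\int_0^{\bar s}\alpha(s)y(\tau,s)\,ds$ earns the
revenue $R(Q)$, and investment costs
\begin{equation}\label{additive}
h_0(u)=c_0(u_0)+\int_0^{\bar s}c_1(s,u_1(s))\,ds .
\end{equation}
The firm maximizes its discounted profit.

We apply Remark \ref{extr} with $H=L^2(0,\bar s)$, $U=\R\times H$ and
\[
V=\{f\in H^1(0,\bar s):f(\bar s)=0\},\qquad A_0^*f=f'-\mu f,\qquad
B^*f=(f(0),f).
\]
Thus $(e^{\tau A^*}f)(s)=e^{-\mu\tau}f(s+\tau)$, where $f$ is extended by zero.
The profit is $-J$, with $g_0(x)=-R(\la\alpha,x\ra)$. The following hypotheses
are in force for this model in \cite[Sections 2 and 3]{Fa}.

\begin{ass}\label{assv}
$\lambda>0$; $\alpha\in V$ and $\alpha\ge0$; $R\in C^1(\R)$ is concave and $R'$
is Lipschitz; $h_0$ satisfies item 3 of Assumptions \ref{ass}.
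\end{ass}

They imply Assumptions \ref{ass}, with $\omega=-\mu$ and alternative 5(a). We
need two formulae. First, since $g_0'(x)=-R'(\la\alpha,x\ra)\alpha$,
\begin{equation}\label{abar}
\pi(x)=-R'(\la\alpha,x\ra)\,\bar\alpha,\qquad
\bar\alpha(s):=\int_s^{\bar s}e^{-(\lambda+\mu)(\sigma-s)}\alpha(\sigma)\,
d\sigma\ge0 .
\end{equation}
Second, for $v=(v_0,v_1)\in U$ the only solution of $Ax+Bv=0$ is $x=Kv$, where
\begin{equation}\label{K}
(Kv)(s):=e^{-\mu s}v_0+\int_0^se^{-\mu(s-\sigma)}v_1(\sigma)\,d\sigma .
\end{equation}
Indeed, $x=Kv$ lies in $H^1(0,\bar s)$, with $x'+\mu x=v_1$ and $x(0)=v_0$. An
integration by parts gives $(A_0^*f|x)_H=-(B^*f|v)$ for all $f\in V$, that is,
$Ax+Bv=0$. Moreover $A$ is invertible, because its semigroup decays exponentially
(it vanishes for $\tau\ge\bar s$ if $\bar s$ is finite). Note that $K:U\to H$ is
bounded and preserves the pointwise order.

\section{Equilibrium points}\label{general}

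\begin{theo}\label{char}
Under Assumptions \ref{ass}, a point $x\in D(A)$ is an equilibrium point if and
only if
\begin{equation}\label{reduced}
Ax+B\Phi(\pi(x))=0 .
\end{equation}
In that case $\Psi'(x)=\pi(x)$, and the constant control $\Phi(\pi(x))$ is
optimal at $x$.
\end{theo}

The proof uses two lemmas. In both of them, $x\in D(A)$ and $v\in U$ satisfy
$Ax+Bv=0$ and $h_0(v)<+\infty$. The control $v$ then keeps the state at $x$.
Hence $\lambda J(x,v)=g_0(x)+h_0(v)$, and every solution of \eqref{state}
satisfies
\begin{equation}\label{diff}
y(\tau)-x=e^{\tau A}(z-x)+\int_0^\tau e^{(\tau-\sigma)A}B(u(\sigma)-v)\,d\sigma .
\end{equation}
Define a continuous function on $V$ by
$\ell(\zeta):=g_0(x)-h_0^*(-B^*\zeta)-(B^*\zeta|v)$. By \eqref{fenchel},
\begin{gather}
g_0(x)+h_0(w)+(B^*\zeta|w-v)\ge\ell(\zeta)\quad\text{for all }w\in U,
\label{ell1}\\
\ell(\zeta)=\lambda J(x,v)\quad\text{if }v=\Phi(\zeta).\label{ell2}
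\end{gather}

\begin{lemma}\label{lower}
For $\zeta\in V$ put
$\zeta_t:=e^{t(A^*-\lambda)}\zeta+\int_0^te^{\tau(A^*-\lambda)}g_0'(x)\,d\tau$.
This is a continuous path in $V$, with $\zeta_0=\zeta$ and $\zeta_t\to\pi(x)$ as
$t\to+\infty$. For every $z\in V'$, every admissible $u$ and every $t>0$,
\begin{equation}\label{key}
J_t(z,u)+e^{-\lambda t}\la\zeta,y(t)-x\ra\ \ge\
\la\zeta_t,z-x\ra+\int_0^te^{-\lambda\sigma}\ell(\zeta_{t-\sigma})\,d\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The properties of the path follow from strong continuity and $\lambda>\omega$.
Inserting \eqref{diff} and exchanging the integrals over
$0\le\sigma\le\tau\le t$, we find
\begin{multline*}
\int_0^te^{-\lambda\tau}\la g_0'(x),y(\tau)-x\ra\,d\tau
+e^{-\lambda t}\la\zeta,y(t)-x\ra\\
=\la\zeta_t,z-x\ra
+\int_0^te^{-\lambda\sigma}(B^*\zeta_{t-\sigma}|u(\sigma)-v)\,d\sigma .
\end{multline*}
Add $\int_0^te^{-\lambda\sigma}[g_0(x)+h_0(u(\sigma))]\,d\sigma$ to both sides.
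Then use $g_0(x)+\la g_0'(x),y-x\ra\le g_0(y)$ on the left and \eqref{ell1} on
the right.
\end{proof}

\begin{lemma}\label{upper}
The function $J(\cdot,v)$ is differentiable at $x$, with gradient $\pi(x)$.
\end{lemma}

\begin{proof}
Let $r(\xi)=g_0(x+\xi)-g_0(x)-\la g_0'(x),\xi\ra$, so that
$0\le r(\xi)\le[g_0']|\xi|^2$. In case 5(a) take $\theta=2$. In case 5(b), where
$r$ grows at most linearly, take any $\theta\in(1,2]$ with
$\theta\omega<\lambda$. In both cases $r(\xi)\le C|\xi|^\theta$ on $V'$, and
\eqref{diff} gives
\[
0\le J(x+\xi,v)-J(x,v)-\la\pi(x),\xi\ra
=\int_0^{+\infty}\!\!e^{-\lambda\tau}r(e^{\tau A}\xi)\,d\tau
\le\frac{C|\xi|^\theta}{\lambda-\theta\omega}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
By \eqref{fenchel}, $h_0$ is finite on the range of $\Phi$. So the lemmas apply
to both of the controls $v$ chosen below.

\emph{Sufficiency.} Assume \eqref{reduced} and let $v=\Phi(\pi(x))$. Take
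$\zeta=0$ in \eqref{key} and let $t\to+\infty$. The function
$t\mapsto\ell(\zeta_t)$ is continuous and tends to $\ell(\pi(x))$, so it is
bounded. By \eqref{ell2} the limit equals $\lambda J(x,v)$. Dominated convergence
gives $J(z,u)\ge J(x,v)+\la\pi(x),z-x\ra$ for all $z$ and $u$. Hence
\begin{equation}\label{sandwich}
J(x,v)+\la\pi(x),z-x\ra\le\Psi(z)\le J(z,v)\qquad\text{for all }z\in V'.
\end{equation}
By Lemma \ref{upper} the outer terms differ by $o(|z-x|)$. Therefore
$\Psi(x)=J(x,v)$, the gradient $\Psi'(x)$ exists and equals $\pi(x)$, and
\eqref{reduced} becomes \eqref{equil}.

\emph{Necessity.} Let $x$ be an equilibrium point, and put $\zeta=\Psi'(x)$ and
$v=\Phi(\zeta)$. Take $z=x$ and any admissible $u$. The shifted control
$u(t+\cdot)$ is admissible, so the cost incurred after time $t$ is at least
$e^{-\lambda t}\Psi(y(t))$. By \eqref{tangent} and \eqref{key},
\[
J(x,u)\ge J_t(x,u)+e^{-\lambda t}\Psi(y(t))
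\ge e^{-\lambda t}\Psi(x)
+\int_0^te^{-\lambda\sigma}\ell(\zeta_{t-\sigma})\,d\sigma .
\]
The right-hand side does not depend on $u$, and so
\[
\frac{1-e^{-\lambda t}}{t}\,\Psi(x)\ge
\frac1t\int_0^te^{-\lambda\sigma}\ell(\zeta_{t-\sigma})\,d\sigma .
\]
Letting $t\to0$ and using \eqref{ell2}, we get
$\lambda\Psi(x)\ge\ell(\zeta)=\lambda J(x,v)$. Thus $J(\cdot,v)-\Psi$, which is
nonnegative near $x$, vanishes at $x$. Its gradient $\pi(x)-\Psi'(x)$ at $x$ is
then zero, and \eqref{equil} becomes \eqref{reduced}.
\end{proof}

In view of the bound on $\|A^{-1}\|$ in Remark \ref{extr}, the next statement is
the general existence result \cite[Lemma 4.2]{Fa}.

\begin{cor}\label{contr}
Under Assumptions \ref{ass}, suppose that $A$ has a bounded inverse, that
$(h_0^*)'$ is Lipschitz, and that
\begin{equation}\label{small}
\lambda-\omega>\|A^{-1}\|\,\|B\|^2\,[(h_0^*)']\,[g_0'] .
\end{equation}
Then there is exactly one equilibrium point.
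\end{cor}

\begin{proof}
By Theorem \ref{char}, the equilibrium points are the fixed points of the map
$x\mapsto-A^{-1}B\Phi(\pi(x))$. Since
$\|(\lambda-A^*)^{-1}\|\le(\lambda-\omega)^{-1}$, condition \eqref{small} makes
this map a contraction of $V'$.
\end{proof}

\begin{rem}
Lemmas 4.1 and 4.2 of \cite{Fa} do not list item 5 of Assumptions \ref{ass}, but
they take the existence of $\Psi'$ for granted. This reading is covered too:
\emph{under items 1--4 alone, Theorem \ref{char} holds at every $x\in D(A)$ where
$\Psi$ is differentiable.} Indeed, item 5 was used only in Lemma \ref{upper}. For
sufficiency, \eqref{sandwich} shows that $\pi(x)$ is a subgradient of $\Psi$ at
$x$, so it equals $\Psi'(x)$. For necessity, we still have $\Psi(x)=J(x,v)$.
Using $v$ only up to time $t$ gives
\[
\Psi(x+\xi)\le J_t(x+\xi,v)+e^{-\lambda t}\Psi(x+e^{tA}\xi),
\]
with equality at $\xi=0$. Differentiating there, we get $\zeta=\zeta_t$ for
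$\zeta=\Psi'(x)$, and $t\to+\infty$ gives $\Psi'(x)=\pi(x)$.

So in Corollary \ref{contr} item 5 may be replaced by the differentiability of
$\Psi$ on $V'$. It cannot simply be deleted. If $V'=U=\R$, $A=\omega=1$, $B=0$,
$\lambda=2$, $g_0(x)=x^2$ and $h_0(u)=u^2$, then \eqref{small} holds, but
$\Psi(x)=+\infty$ for all $x\ne0$.
\end{rem}

For the economic model, \cite[Corollary 4.4]{Fa} requires a smallness condition.
As was found in \cite{FGK}, none is necessary.

\begin{cor}\label{vint}
Under Assumptions \ref{assv}, put $x_\eta:=K(h_0^*)'(\eta B^*\bar\alpha)$ for
$\eta\in\R$.
\begin{enumerate}
\item[(i)] The equilibrium points are exactly the functions $x_\eta$ with
$\eta=R'(\la\alpha,x_\eta\ra)$.
\item[(ii)] This equation has exactly one real solution, so there is exactly one
equilibrium point.
\end{enumerate}
\end{cor}

\begin{proof}
(i) By \eqref{abar} and \eqref{K}, equation \eqref{reduced} says that $x=x_\eta$
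with $\eta=R'(\la\alpha,x\ra)$.

(ii) We first check that $(h_0^*)'$ preserves the pointwise order. Let $a\le b$
in $U$, and put $u=(h_0^*)'(a)$, $w=(h_0^*)'(b)$ and $d=(u-w)^+$. The pair
$(u-d,w+d)$ is obtained by exchanging the values of $u$ and $w$ where $u>w$. By
\eqref{additive}, this does not change the sum of the two costs. Hence
\begin{multline*}
\big[(a|u-d)-h_0(u-d)\big]+\big[(b|w+d)-h_0(w+d)\big]\\
=h_0^*(a)+h_0^*(b)+(b-a|d)\ge h_0^*(a)+h_0^*(b).
\end{multline*}
By \eqref{fenchel}, this forces $u-d=(h_0^*)'(a)=u$, that is, $u\le w$.

Since $\alpha,\bar\alpha\ge0$, the continuous function
$\eta\mapsto\la\alpha,x_\eta\ra$ is therefore nondecreasing. As $R'$ is
nonincreasing, $\eta\mapsto\eta-R'(\la\alpha,x_\eta\ra)$ is the identity plus a
continuous nondecreasing function. It thus has exactly one zero.
\end{proof}

\section{Explicit formulae for vintage capital with linear--quadratic cost}
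In this section the cost is
\begin{equation}\label{LQ}
h_0(u)=\beta_0u_0^2+q_0u_0
+\int_0^{\bar s}\big[\beta_1(s)u_1(s)^2+q_1(s)u_1(s)\big]\,ds,
\end{equation}
where $q=(q_0,q_1)\in U$, $\beta_1\in L^\infty(0,\bar s)$ and
$\beta_0,\beta_1\ge\epsilon>0$. Let $Mu=(u_0/(2\beta_0),u_1/(2\beta_1))$.
Completing the square gives $h_0^*(a)=\frac12(M(a-q)|a-q)$. So $h_0$ satisfies
item 3 of Assumptions \ref{ass}, and $(h_0^*)'(a)=M(a-q)$. Define
$w_1:=KMB^*\bar\alpha$ and $w_2:=-KMq$, that is,
\begin{align*}
w_1(s)&=\frac{\bar\alpha(0)}{2\beta_0}e^{-\mu s}
+\int_0^se^{-\mu(s-\sigma)}\frac{\bar\alpha(\sigma)}{2\beta_1(\sigma)}\,d\sigma,\\
w_2(s)&=-\frac{q_0}{2\beta_0}e^{-\mu s}
-\int_0^se^{-\mu(s-\sigma)}\frac{q_1(\sigma)}{2\beta_1(\sigma)}\,d\sigma .
\end{align*}
Put $k_1=\la\alpha,w_1\ra$ and $k_2=\la\alpha,w_2\ra$. Since $\alpha\ge0$, we
have $k_1\ge0$, and $k_1>0$ unless $\alpha=0$. We can now prove the main result
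of \cite{Fa}.

\begin{theo}\label{main}
Let Assumptions \ref{assv} hold, with $h_0$ given by \eqref{LQ}. Then $x\in H$ is
an equilibrium point if and only if $x=w_2+\eta w_1$, where $\eta\in\R$ solves
\begin{equation}\label{scalar}
\eta=R'(\la\alpha,w_2+\eta w_1\ra).
\end{equation}
This equation has exactly one solution $\bar\eta$. Hence
$\bar x=w_2+\bar\eta w_1$ is the unique equilibrium point.
\end{theo}

\begin{proof}
Here $x_\eta=KM(\eta B^*\bar\alpha-q)=w_2+\eta w_1$, so the first assertion is
Corollary \ref{vint}(i). Since $k_1\ge0$ and $R$ is concave,
$\eta\mapsto\eta-R'(k_2+k_1\eta)$ is the identity plus a continuous nondecreasing
function, and so it has exactly one zero.
\end{proof}

\begin{cor}\label{cases}
In the setting of Theorem \ref{main}, the number $\bar\eta$ is given as follows.
\begin{enumerate}
\item[(i)] If $R(Q)=-aQ^2+bQ$ with $a\ge0$, then
$\bar\eta=(b-2ak_2)/(1+2ak_1)$.
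\item[(ii)] Let $R(Q)=\ln(1+Q)$ for $Q\ge0$ and $R(Q)=Q$ for $Q<0$. If
$k_1+k_2\le0$, then $\bar\eta=1$. Otherwise
\[
\bar\eta=\frac{\sqrt{(1+k_2)^2+4k_1}-(1+k_2)}{2k_1}.
\]
\item[(iii)] Let $0<\gamma<1$, $R(Q)=(1+Q)^\gamma-1$ for $Q\ge0$ and
$R(Q)=\gamma Q$ for $Q<0$. If $\gamma k_1+k_2\le0$, then $\bar\eta=\gamma$.
Otherwise $\bar\eta$ is positive and is the only solution of
\[
\eta=\gamma\,(1+k_2+k_1\eta)^{\gamma-1},\qquad 1+k_2+k_1\eta>0 .
\]
\end{enumerate}
\end{cor}

\begin{proof}
In case (i), equation \eqref{scalar} is linear. In the other two cases $R'$ is
equal to $m:=R'(0)$ on $(-\infty,0]$. If $mk_1+k_2\le0$, then $\eta=m$ solves
\eqref{scalar}. If $mk_1+k_2>0$, then $Q:=k_2+k_1\bar\eta$ is positive, because
$Q\le0$ would give $\bar\eta=m$ and hence $Q>0$. In case (ii), $\bar\eta$ is then
the positive root of $\eta(1+k_2+k_1\eta)=1$. In case (iii), it solves the
displayed equation, whose right-hand side is positive and nonincreasing in
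$\eta$.
\end{proof}

\begin{rem}\label{corrections}
Since $K=-A^{-1}B$, our $w_1$ and $w_2$ are those defined in
\cite[Lemma 5.1]{Fa}. The integral formula for $w_2$ printed after that lemma has
the opposite sign. In \cite[Lemma 5.3]{Fa} the alternatives $\bar\eta=1$ and
$\bar\eta=\gamma$ are missing, and $w_1$ and $w_2$ are interchanged in (iii). The
lower bound on $\beta_0,\beta_1$ is printed there with $\epsilon\ge0$, but the
standing hypothesis that $(h_0^*)'$ is Lipschitz forces a positive bound.

The concavity of $R$ is also a standing hypothesis of \cite{Fa}, although the
first part of Lemma 5.1 does not repeat it. The reduction of \eqref{reduced} to
\eqref{scalar} does not use it, but the statement about equilibrium points fails
without it. Take $q=0$, $\alpha\ne0$ and $R(Q)=aQ^2$, so that $\eta=0$ solves
\eqref{scalar}. The cost of the constant control $(n,0)$ is a quadratic
polynomial in $n$. Its leading coefficient does not depend on the initial state
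and is negative for large $a$. For such $a$ we have $\Psi\equiv-\infty$.
\end{rem}

\begin{rem}
The proof of Corollary \ref{vint}(i) does not use the form \eqref{additive} of
the cost. It therefore applies to $h_0(u)=|u|_U^p$ with $p\ge2$, the case
mentioned at the end of \cite{Fa}. There
$x_\eta=\operatorname{sgn}(\eta)|\eta|^{1/(p-1)}x_1$, with $x_1\ge0$. So
$\la\alpha,x_\eta\ra$ is again continuous and nondecreasing in $\eta$, and there
is exactly one equilibrium point.
\end{rem}

\end{document}
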